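# Optimal Regret Rates for Plug-in Dose Rules, With and Without Curvature

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

In their discussion of the outcome weighted learning (OWL) procedure of Chen, Zeng, and Kosorok (2016), Luedtke and van der Laan (2016, hereafter LV) made the valuable observation that a dose rule can converge much faster than the regression estimate from which it is built. Their main theorem assumes interior optimal doses, near which the curvature of the regression falls below $t$ with probability $O(t^\beta)$. For a rate-optimal estimate of an $s$-smooth regression with $d$ covariates, it bounds the regret by a multiple of

$$n^{-\frac{s+(s-2)\,2\beta/(2\beta+3)}{2s+d+1}}. \tag{1}$$

The exponent approaches $(4\beta+3)/(4\beta+6)$ as $s$ grows.

The strongest later result that we know of is due to Wang, Blanchet, and Glynn (2026, hereafter WBG). For quadratic peaks they obtain the minimax rate $n^{-(1+\min\{\beta,1\})/2}$, up to a logarithm at $\beta=1$. They assume that the estimation error and its Lipschitz constant in the dose are both of order $n^{-1/2}$, an accuracy that is unavailable over a Hölder class. Both works rely on a growth condition at the optimum, and both bound the worst case under that condition.

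This article determines the best attainable rate in a Hölder model, first around each individual regression function and then in the worst case.

- **Section 2:** An explicit modulus of the regression bounds the local regret of every method from below. No concavity, margin, uniqueness, or interior maximum condition is used.
- **Section 3:** One plug-in rule, which does not know the smoothness, attains this bound at every regression function, up to logarithmic factors in the sample size.
- **Section 4:** Under conditions weaker than those of LV, the factor $2\beta/(2\beta+3)$ in (1) can be replaced by $\min\{\beta,1\}$. With one factor $\log n$ at $\beta=1$, this is the minimax regret up to constants. We also find the sharp exponents in the analytic inequality of LV.

We observe $n$ independent copies of $(X,A,Y)\sim P$, where $X\in[0,1]^d$, $A\in\mathcal A\equiv[0,1]^k$, $Y\in[0,1]$, and $d,k\ge1$. LV treat $k=1$. The law of $Z\equiv(A,X)$ is called the design. Let $m_P(a,x)\equiv\mathbb E_P[Y\mid A=a,X=x]$, and define the gap and the regret of a rule $f$ by

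$$\Delta_P(a,x)\equiv\max_{a'}m_P(a',x)-m_P(a,x),\qquad \mathcal R_P(f)\equiv\mathbb E_P[\Delta_P(f(X),X)].$$

For a distribution $P_0$ we write $m_0$, $\Delta_0$, and $\mathcal R_0$, and we let $\mathcal F_{\rm opt}(x)$ be the set of maximizers of $m_0(\cdot,x)$. All regressions and estimates are continuous in the dose. The plug-in rule of an estimate $m$ is a measurable selection $\hat f(x)\in\operatorname{argmax}_a m(a,x)$.

For $s>1$ and $r\equiv\lceil s\rceil-1$, let $\|g\|_s$ be the largest among the supremum norms of the partial derivatives of $g$ of orders $1,\dots,r$ and the $(s-r)$-Hölder constants of those of order $r$. Fix $\mu\in(0,1/4]$. The model $\mathcal P(s,L)$ consists of all $P$ with $\|m_P\|_s\le L$ whose design is at least $\mu$ times Lebesgue measure. Put

$$q\equiv d+k,\qquad D\equiv 2s+d+k.$$

Positive constants $c$ and $C$ may change from line to line. They, and the meaning of "large $n$," depend only on the fixed parameters of the model and the estimator.

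## 2. A Lower Bound for Any Method Under General Conditions

At bandwidth $h$, a regression can be resolved up to errors of height about $h^s$ and slope about $h^{s-1}$. Two doses can be confused if an error of this shape outweighs their gaps. To measure this, let $\rho_h(v)\equiv\min\{1,|v|/h\}$ and define

$$\omega(x;\eta,h)\equiv\max_{a,a'\in\mathcal A}\big\{\eta\rho_h(a-a')-\Delta_0(a,x)-\Delta_0(a',x)\big\},\qquad W_0(h)\equiv\mathbb E_{P_0}[\omega(X;h^s,h)].$$

Both quantities are nonnegative. Because $h^s\rho_h(v)=\min\{h^s,h^{s-1}|v|\}$, the modulus $W_0$ is nondecreasing, and

$$\mathbb E_{P_0}[\omega(X;\lambda h^s,h)]\ \begin{cases}\le W_0(\lambda^{1/(s-1)}h),&\lambda\ge1,\\ \ge W_0(\lambda^{1/(s-1)}h),&\lambda\le1.\end{cases} \tag{2}$$

A rule that ignores the data can be perfect at one distribution, so we judge methods over the shrinking neighborhood

$$\mathcal N_n(P_0)\equiv\big\{P\in\mathcal P(s,L):P\text{ has the design of }P_0,\ \|m_P-m_0\|_\infty\le n^{-s/D}\big\}.$$

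The conditional law of $Y$ on $[0,1]$ is restricted only through its mean.

Wang, Balakrishnan, and Singh (2019) used neighborhoods of this kind for optimization without covariates, and Cai, Chen, and Zhu (2024) gave function-specific benchmarks for minimizing a convex regression. Describing rates by a modulus goes back to Donoho and Liu (1991). Our $\omega$ is a maximal second difference of the optimal value. Such differences also appear in recent lower bounds for offline bandits ("Decision-Entropy Modulus" 2026).

**Theorem 1 [Lower bound at every regression].** *Let $s>1$. Suppose that $P_0\in\mathcal P(s,L/2)$, that $\mu\le m_0\le1-\mu$, and that the design has density at most $1/\mu$. For large $n$, every estimated rule $\tilde f_n$ satisfies*

$$\sup_{P\in\mathcal N_n(P_0)}\mathbb E_P[\mathcal R_P(\tilde f_n)]\ \ge\ c\,W_0\big(c\,(n\log n)^{-1/D}\big).$$

The rule $\tilde f_n$ may depend on $P_0$. In particular, the bound covers value-based methods in a trial with known dose assignment.

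## 3. Plug-in Dose Rules Attain the Lower Bound

**Construction of the estimate.** We use local polynomials (Stone 1982), blended so that the fit is Lipschitz in the dose. Fix an upper bound $\bar s$ on the smoothness. There is a $C_0$ such that every polynomial $\psi$ of degree less than $\bar s$ satisfies $\sup|\nabla\psi|\le C_0\sup|\psi|$ on $[0,1]^q$. Fix an integer $M\ge2C_0\sqrt q$.

Let $1/h$ be an integer. Partition the covariate space into cubes of side $h$, and let $Q(x)$ be the one containing $x$. For $j\in\{0,\dots,1/h\}^k$, let

$$w_j(a)\equiv\prod_{l=1}^k(1-|a_l/h-j_l|)_+,$$

and let $I_j\subset\mathcal A$ be its support. These functions sum to one.

Next partition $[0,1]^q$ into *small cubes* of side $h/M$. Give observation $i$ the weight $1/N_i$, where $N_i$ counts the observations in its small cube. For each box $S=I_j\times Q$, let $\psi_S$ be the weighted least-squares polynomial of degree less than $\bar s$, fitted to the observations in the small cubes that make up $S$. Set $\psi_S=0$ if the fit is not unique. Define

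$$\hat m_h(a,x)\equiv\sum_jw_j(a)\,\psi_{I_j\times Q(x)}(a,x).$$

We choose $h$ by the method of Lepski (1991), applied to the seminorms

$$[g]_h\equiv\sup_x\sup_{a\ne a'}\frac{|g(a,x)-g(a',x)|}{\rho_h(a-a')}.$$

Let $\mathcal H$ be the set of $h\in\{1/2,1/4,\dots\}$ with $nh^q\ge(\log n)^2$, and let $v(h)\equiv\{\log n/(nh^q)\}^{1/2}$. Given $b>0$, put

$$\hat h\equiv\max\big\{h\in\mathcal H:[\hat m_h-\hat m_{h'}]_{h'}\le4C_*v(h')\text{ for all }h'\in\mathcal H\text{ with }h'\le h\big\}.$$

The constant $C_*$, specified in (6), depends only on $(\bar s,d,k,\mu,b)$. Let $\hat f_n$ be the plug-in rule of $\hat m_{\hat h}$.

**A matching rate under general conditions.** The regret of this rule is governed by the same modulus.

**Theorem 2 [Upper bound at every regression].** *Let $1<s\le\bar s$ and $L>0$. For large $n$ and every $P_0\in\mathcal P(s,L)$,*

$$\sup_{P\in\mathcal N_n(P_0)}\mathbb E_P[\mathcal R_P(\hat f_n)]\ \le\ 2W_0\big(C(\log n/n)^{1/D}\big)+n^{-b}.$$

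Suppose that $P_0$ is as in Theorem 1 and that $W_0(h)=h^{\gamma+o(1)}$ as $h\to0$. The two theorems show that the local minimax regret is $n^{-\gamma/D+o(1)}$, and that $\hat f_n$ attains it whenever $b\ge\gamma/D$.

Two examples outside the scope of LV illustrate the calculation. Take $k=1$ and a uniform design.

- If $m_0=1/2-c(a-1/2)^p$ with $p\ge4$ even, the curvature at the optimum vanishes for every $x$. Maximizing $\min\{h^s,h^{s-1}u\}-cu^p$ gives $\gamma=\max\{s,\,p(s-1)/(p-1)\}$.
- If $m_0=1/2+c(x_1-1/2)(a-1/2)$, the optimal dose is almost surely an endpoint. Here $\omega(x;h^s,h)=(h^s-ch|x_1-1/2|)_+$, so $\gamma=2s-1$.

## 4. Sharp Fast Rates for Plug-in Dose Rules

**Intuition from a quadratic peak.** If $m_0(\cdot,x)$ is quadratic with an interior peak of curvature $\kappa(x)$, then $\omega(x;h^s,h)$ is of order $\min\{h^s,h^{2s-2}/\kappa(x)\}$. When $\beta>1$, $1/\kappa(X)$ is integrable, so small curvatures should cost nothing. When $\beta<1$, the covariates with $\kappa(x)\le h^{s-2}$ should dominate and contribute $h^{s+\beta(s-2)}$. The results below make this heuristic precise.

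**An analytic inequality.** Following LV, for a positive function $\delta$ let $B_\delta(x)\equiv\{a\in\mathcal A:\operatorname{dist}(a,\mathcal F_{\rm opt}(x))<\delta(x)\}$. Let $\|g\|_{p,\delta}$ and $\|g\|_{p,\mathcal A}$ be the $L^p(P_0)$ norms of $\sup_{a\in B_\delta(X)}|g(a,X)|$ and $\sup_{a\in\mathcal A}|g(a,X)|$. A dot denotes differentiation in the dose. We use the following growth condition, with positive constants $\beta$, $K$, and $\epsilon$.

**(GC)** There are functions $\delta$ and $\kappa\ge0$ such that $P_0\{\kappa(X)<t\}\le Kt^\beta$ for all $t>0$ and, for almost every $x$,

$$\Delta_0(a,x)\ge\tfrac12\kappa(x)\operatorname{dist}(a,\mathcal F_{\rm opt}(x))^2\ \text{ for }a\in B_\delta(x),\qquad \Delta_0(a,x)\ge\epsilon\ \text{ for }a\notin B_\delta(x).$$

The hypotheses of Theorem 2 of LV imply (GC). To see this, take $\kappa(x)=\inf_{a\in B_\delta(x)}\{-\ddot m_0(a,x)\}$ and expand about the nearest optimal dose. The hypotheses of their Theorem 1 imply (GC) for every $\beta$. Condition (GC) itself requires no interior maxima, concavity, or second derivative.

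**Theorem 3 [Sharp analytic bound].** *Suppose that (GC) holds and that $(m-m_0)(\cdot,x)$ is differentiable on $B_\delta(x)$ for almost every $x$. For $p\in[2,\infty]$, suppose that $e_0\equiv\|m-m_0\|_{p,\delta}$ and $e_1\equiv\|\dot m-\dot m_0\|_{p,\delta}$ are positive and finite, and put*

$$\theta\equiv\min\Big\{1,\ \frac{\beta(1-1/p)}{1+\beta/p}\Big\}.$$

*If $\beta(1-2/p)\ne1$, then for every $p'\ge1$ the plug-in rule of $m$ satisfies*

$$\mathcal R_0(\hat f)\le C\,e_1^{2\theta}e_0^{1-\theta}+(2/\epsilon)^{p'}\|m-m_0\|_{p',\mathcal A}^{p'},$$

*where $C$ depends only on $(\beta,K,p)$. If $\beta(1-2/p)=1$, the first term is multiplied by $\{\log(2+e_0/e_1^2)\}^{1-2/p}$. The last term may be dropped when $\|m-m_0\|_{\infty,\mathcal A}<\epsilon/2$.*

The leading term of LV has this form with $p=3$ and $\theta=2\beta/(2\beta+3)$. In the same norms, Theorem 3 gives $\theta=\min\{1,2\beta/(\beta+3)\}$ and dispenses with their second term. The case $p=\infty$ follows from Proposition 3.1 of WBG, whose pointwise argument we also use.

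When $\theta<1$, it cannot be increased. On a covariate set of probability $t^\beta$, take $m_0=1/2-t(a-1/2)^2/2$ and $m=1/2-t(a-1/4)^2/2$. Elsewhere take $m=m_0=1/2-(a-1/2)^2/2$. Then (GC) holds with $\delta\equiv1$ and $K=\epsilon=1$. The regret is $t^{1+\beta}/32$, both $e_0$ and $e_1$ are of order $t^{1+\beta/p}$, and $(1+\beta/p)(1+\theta)=1+\beta$.

**The minimax rate.** Let $\mathcal P_\beta$ consist of the distributions in $\mathcal P(s,L)$ that satisfy (GC) with given $(\beta,K,\epsilon)$ and have at most $N_0$ optimal doses for almost every $x$.

The last restriction also follows from the hypotheses of LV. Under those hypotheses, $m_0(\cdot,x)$ is strictly concave on each component of $B_\delta(x)$. Any two optimal doses are therefore separated by a dose with gap at least $\epsilon$, so there are at most $1+L/(2\epsilon)$ of them.

**Theorem 4 [Exact minimax regret].** *Let $s>2$, $\beta>0$, $\epsilon>0$, and $N_0\ge1$. Define*

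$$r_n\equiv\begin{cases}n^{-\{s+\beta(s-2)\}/D},&\beta<1,\\ n^{-(2s-2)/D}\log n,&\beta=1,\\ n^{-(2s-2)/D},&\beta>1.\end{cases}$$

*Let $\hat f_n^{\,\circ}$ be the plug-in rule of $\hat m_h$ with $\bar s=s$ and $h=1/\lceil n^{1/D}\rceil$. For large $n$,*

$$\sup_{P\in\mathcal P_\beta}\mathbb E_P[\mathcal R_P(\hat f_n^{\,\circ})]\le Cr_n.$$

*If $K$ exceeds a constant depending only on $(s,L,d,k,\beta)$, then also*

$$\inf_{\tilde f_n}\sup_{P\in\mathcal P_\beta}\mathbb E_P[\mathcal R_P(\tilde f_n)]\ge cr_n.$$

The rule $\hat f_n^{\,\circ}$ does not use $\beta$. For $k=1$ and $s\ge3$, the distributions in the lower bound satisfy every condition that Theorem 2 of LV places on $m_0$, with $\delta\equiv1$. Thus $r_n$ is also the minimax rate under their conditions, and (1) is polynomially slower for every $\beta$. At $\beta=1$, for example, the limiting exponent for large $s$ rises from $7/10$ to $1$.

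Combining Proposition 3.1 of WBG with standard supremum norm rates would give the exponent of $r_n$ as an upper bound, with extra logarithms. Theorem 4 removes those logarithms and proves optimality, including the necessity of $\log n$ at $\beta=1$. The rate for $\beta>1$ extends to covariates the squared-error rate for locating a strongly concave peak under passive design (see Akhavan, Gogolashvili, and Tsybakov 2024).

## 5. Discussion

In a Hölder model, the modulus $W_0$ determines the attainable regret exponent, and curvature conditions are one way of bounding it. No value-based method can have a better local minimax exponent than a suitably smoothed plug-in rule. This does not affect the case that LV make for value-based methods under misspecification. We also do not settle their question of whether OWL itself attains the fast rates.

The results have three limitations. Theorems 1 and 2 differ by a factor of order $(\log n)^2$ in the sample size. The statistical upper bounds require a design that is bounded below. Finally, the least favorable design in Theorem 4 is uniform if $\beta\ge1$ or $\beta(s-2)\le d$, but otherwise its density grows with $n$ on a thin slab. In that range we do not claim that $r_n$ remains sharp if the density is also bounded above.

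## 6. Proofs

Three lemmas precede the proofs of the theorems.

The first uses a hypercube of bumps, as in Assouad's method (Audibert and Tsybakov 2007; Tsybakov 2009). For a general $m_0$, many bumps compete at the same $x$, so the regret does not split into a sum over bumps. We handle this with the contraction principle for random signs (Ledoux and Talagrand 1991, chap. 4). We also shift the grid at random, so that it suits the competing doses at every $x$.

Fix a smooth radial function $\phi:\mathbb R^q\to[0,1]$ supported in $\{|y|<1/2\}$. Take it nonincreasing in $|y|$, with radial slope at most $-1$ for $1/8\le|y|\le3/8$. For $h\le1$, a shift $\zeta\in[0,1]^q$, and signs $\sigma_j$, let

$$g_j(z)\equiv c_0h^s\phi(z/h-j-\zeta),\qquad m_{\sigma,\zeta}\equiv m_0+\sum_{j\in\mathbb Z^q}\sigma_jg_j.$$

The supports are disjoint, and finitely many of them meet $[0,1]^q$. The constant $c_0\le\mu/2$ is small enough that $\|\sum_j\sigma_jg_j\|_s\le L/2$ for all $h$, $\sigma$, and $\zeta$.

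Put $\gamma_j\equiv g_j/\mu\in[0,h^s/2]$. Let $P_{\sigma,\zeta}$ have the design of $P_0$ and the outcome $Y=m_0(Z)+\mu\xi$, where $\xi\in\{-1,1\}$ has conditional mean $\sum_j\sigma_j\gamma_j(Z)$. If $P_0\in\mathcal P(s,L/2)$ and $\mu\le m_0\le1-\mu$, then $P_{\sigma,\zeta}$ belongs to $\mathcal P(s,L)$ and has regression $m_{\sigma,\zeta}$.

**Lemma 1.** *Suppose that $\mu\le m_0\le1-\mu$ and that every cube of side $h$ has design probability at most $h^q/\mu$. Suppose that, for each $x$, the set $\{a:\Delta_0(a,x)\le2h^s\}$ can be covered by $N$ cubes of side $h$. If*

$$(nh^D/\mu+h^s)\log(2N)\le\frac1{128(k+3)}, \tag{3}$$

*then every estimated rule satisfies*

$$\sup_{\sigma,\zeta}\mathbb E_{P_{\sigma,\zeta}}[\mathcal R_{P_{\sigma,\zeta}}(\tilde f_n)]\ge c\,\mathbb E_{P_0}[\omega(X;c_0h^s/8,h)].$$

**Proof.** Draw $\zeta$ and the signs independently and uniformly. By Fubini's theorem, it suffices to bound the average regret at each fixed $x$. We condition on $\zeta$ until the last step. For $u=(u_j)$ with $|u_j|\le1$, define

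$$\Psi(u)\equiv\max_a\Big\{\sum_ju_jg_j(a,x)-\Delta_0(a,x)\Big\}.$$

This function is convex, and $\Psi(0)=0$. The maximum is always attained in $\{a:\Delta_0(a,x)\le2h^s\}$. Hence $\Psi$ depends only on the coordinates in a set $J$ of size at most $2^kN$.

*Step 1: reduction to posterior means.* The likelihood factors over $j$, so the posterior mean of $\sigma_j$ is

$$\pi_j=\tanh\ell_j,\qquad \ell_j\equiv\sum_{i=1}^n\xi_i\operatorname{artanh}\gamma_j(Z_i).$$

The posterior mean of $m_{\sigma,\zeta}(\tilde f_n(x),x)$ is at most $\max_am_0(a,x)+\Psi(\pi)$. The average regret at $x$ is therefore at least $\mathbb E\Psi(\sigma)-\mathbb E\Psi(\pi)$.

Flipping $\sigma_j$ together with all $\xi_i$ for which $g_j(Z_i)\ne0$ preserves the joint law and changes the sign of $\pi_j$ alone. Thus $\pi$ has the law of $(|\pi_j|\sigma_j')_j$, where $\sigma'$ is an independent vector of uniform signs.

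The map $u\mapsto\mathbb E\Psi((u_j\sigma'_j)_j)$ is convex and even in each coordinate, so it is nondecreasing in each $|u_j|$. It also vanishes at zero. With $T\equiv\max_{j\in J}|\pi_j|\le1$, we obtain

$$\mathbb E\Psi(\pi)\le\mathbb E\Psi(T\sigma')\le\mathbb E[T]\,\mathbb E\Psi(\sigma).$$

*Step 2: the posterior means are small.* Given $\sigma$, the summands of $\ell_j$ are independent and bounded in absolute value by $2\gamma_j(Z_i)\le h^s$. Put $V\equiv nh^D/\mu$, so that $n\mathbb E[\gamma_j(Z)^2]\le V/4$. Then $\ell_j$ has conditional variance at most $V$, and its conditional mean is at most $V/2\le1/8$ in absolute value. Bernstein's inequality and (3) give

$$\Pr(|\ell_j|>1/4)\le2\exp\Big\{-\frac1{128(V+h^s)}\Big\}\le2(2N)^{-(k+3)}.$$

A union bound over $J$ yields $\Pr(T>1/4)\le1/4$, and so $\mathbb ET\le1/2$. The average regret at $x$ is thus at least $\mathbb E\Psi(\sigma)/2$.

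*Step 3: the random shift.* Jensen's inequality gives $\mathbb E\Psi(\sigma)\ge0$. Applied to all signs but the $j$th, it also gives, for any $a$ and $a'$,

$$2\,\mathbb E\Psi(\sigma)\ge g_j(a,x)-g_j(a',x)-\Delta_0(a,x)-\Delta_0(a',x). \tag{4}$$

Let $(a,a')$ attain $\omega(x;c_0h^s/8,h)$, and put $y'\equiv((a'-a)/h,0)\in\mathbb R^q$. Choose $j$ so that $y\equiv(a,x)/h-j-\zeta$ lies in $[-1/2,1/2)^q$. As $\zeta$ varies, $y$ is uniform on this cube. With probability at least a constant depending only on $q$,

$$1/8\le|y|\le1/4\quad\text{and}\quad\langle y,y'\rangle\ge|y||y'|/2.$$

On this event $|y+y'|\ge|y|+|y'|/2$, so that

$$\phi(y)-\phi(y+y')\ge\min\{|y'|/2,1/8\}\ge\rho_h(a-a')/8.$$

The right side of (4) is then at least $\omega(x;c_0h^s/8,h)$. Averaging over $\zeta$ completes the proof. $\square$

For the second lemma, let $\mathcal E_h$ be the event that every small cube contains at least $\mu n(h/M)^q/2$ observations. For a box $S$, define

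$$U_S\equiv\sup_S|\psi_S-m_P|+h\sup_S|\dot\psi_S-\dot m_P|.$$

**Lemma 2.** *Let $P\in\mathcal P(s,L)$ with $1<s\le\bar s$. The following hold with constants depending only on $(\bar s,d,k,\mu)$.*

*(i) $\Pr(\mathcal E_h^c)\le Ch^{-q}\exp(-cnh^q)$.*

*(ii) On $\mathcal E_h$, for every box $S$ and every $u>0$,*
$$\Pr\big(U_S>C\{Lh^s+u(nh^q)^{-1/2}\}\mid Z_1,\dots,Z_n\big)\le Ce^{-u^2}.$$

*(iii) The error $g\equiv\hat m_h-m_P$ satisfies*
$$|g(a,x)-g(a',x)|\le C\rho_h(a-a')\max\{U_{I_j\times Q(x)}:I_j\text{ meets the segment }[a,a']\}. \tag{5}$$

**Proof.** Part (i) follows from the binomial Chernoff bound and a union bound.

For (ii), rescale $S$ to the unit cube, so that its small cubes have diameter at most $\sqrt q/M$. By the choice of $M$, any polynomial $\psi$ of degree less than $\bar s$ satisfies $|\psi|\ge\sup_S|\psi|/2$ throughout some small cube. Therefore, on $\mathcal E_h$,

$$\sum_i\psi(Z_i)^2/N_i\ge\sup_S\psi^2/4,$$

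where sums run over the observations used for $S$. Let $\varphi_i$ be the vector of rescaled monomials evaluated at $Z_i$. By equivalence of norms on polynomials, $G\equiv\sum_i\varphi_i\varphi_i^\top/N_i$ has smallest eigenvalue at least $c$.

Let $\psi^*$ be the Taylor polynomial of $m_P$ of degree $r$ at the center of $S$. On $S$,

$$|m_P-\psi^*|+h|\dot m_P-\dot\psi^*|\le CLh^s.$$

The coefficient vector of $\psi_S-\psi^*$ is

$$G^{-1}\sum_i\varphi_i\frac{m_P(Z_i)-\psi^*(Z_i)}{N_i}+G^{-1}\sum_i\varphi_i\frac{Y_i-m_P(Z_i)}{N_i}.$$

Since $\sum_iN_i^{-1}\le(2M)^q$, the first term has norm at most $CLh^s$. Since $\sum_iN_i^{-2}\le C/(nh^q)$, Hoeffding's inequality bounds the second by $Cu(nh^q)^{-1/2}$ with conditional probability at least $1-Ce^{-u^2}$. The norm of this vector controls both $\psi_S-\psi^*$ and $h$ times its gradient on $S$. This proves (ii).

For (iii), write $g=\sum_jw_j(\psi_{I_j\times Q(x)}-m_P)$. If $|a-a'|>h$, bound $g(a,x)$ and $g(a',x)$ separately. Otherwise, note that the $j$th summand is Lipschitz on $\mathcal A$ with constant $CU_{I_j\times Q(x)}/h$, and that only a bounded number of the $I_j$ meet the segment. $\square$

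**Lemma 3.** *If $[m_P-m_0]_h\le\eta$ and $[m-m_P]_h\le\eta$, then the plug-in rule of $m$ satisfies $\Delta_P(\hat f(x),x)\le2\omega(x;3\eta,h)$ for all $x$.*

**Proof.** Let $a_0$ and $a_1$ maximize $m_0(\cdot,x)$ and $m_P(\cdot,x)$, respectively, and let $a_2\equiv\hat f(x)$. For $i=1,2$, the dose $a_i$ maximizes a function that differs from $m_0$ by at most $2\eta$ in the seminorm $[\cdot]_h$. Hence $\Delta_0(a_i,x)\le2\eta\rho_h(a_i-a_0)$. As $\Delta_0(a_0,x)=0$,

$$\eta\rho_h(a_i-a_0)\le3\eta\rho_h(a_i-a_0)-\Delta_0(a_i,x)\le\omega(x;3\eta,h).$$

In the same way, $\Delta_P(a_2,x)\le\eta\rho_h(a_2-a_1)$. The triangle inequality for $\rho_h$ gives the claim. $\square$

**Proof of Theorem 1.** Take $h=c(n\log n)^{-1/D}$ and $N=\lceil1/h\rceil^k$. For small $c$ and large $n$, condition (3) holds and every $P_{\sigma,\zeta}$ lies in $\mathcal N_n(P_0)$. Apply Lemma 1 and then (2). $\square$

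**Proof of Theorem 2.** There are at most $Cn$ boxes over all $h\in\mathcal H$. Apply Lemma 2 with $u^2=(b+2)\log n$. For large $n$, with probability at least $1-n^{-b}$,

$$[\hat m_h-m_P]_h\le C_*\{Lh^s+v(h)\}\quad\text{for all }h\in\mathcal H, \tag{6}$$

where $C_*$ depends only on $(\bar s,d,k,\mu,b)$.

Let $h_*$ be the largest $h\in\mathcal H$ with $Lh^s\le v(h)$. Then $h_*\asymp(\log n/n)^{1/D}$ and $v(h_*)\le Ch_*^s$. The seminorm $[\cdot]_h$ is nondecreasing in $h$. Hence, on the event (6), every $h'\le h_*$ in $\mathcal H$ satisfies

$$[\hat m_{h_*}-\hat m_{h'}]_{h'}\le2C_*v(h_*)+2C_*v(h')\le4C_*v(h').$$

It follows that $\hat h\ge h_*$, and therefore $[\hat m_{\hat h}-m_P]_{h_*}\le6C_*v(h_*)\le Ch_*^s$.

Now let $g\equiv m_P-m_0$, so that $\|g\|_s\le2L$ and $\|g\|_\infty\le Ch_*^s$. Fix $z$ and a cube of side $h_*$ in $[0,1]^q$ containing it. The degree-$r$ Taylor polynomial of $g$ at $z$ is bounded by $Ch_*^s$ on this cube. Its gradient at $z$, which equals $\nabla g(z)$, is then bounded by $Ch_*^{s-1}$. Thus $[g]_{h_*}\le Ch_*^s$.

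Lemma 3 and (2) now give $\mathcal R_P(\hat f_n)\le2W_0(Ch_*)$ on the event (6). Off that event, the regret is at most one. $\square$

**Proof of Theorem 3.** As in LV, we split according to whether $\hat f(x)\in B_\delta(x)$. Let $g\equiv m-m_0$, let $a^*$ be an optimal dose nearest to $\hat f(x)$, and let $u\equiv|\hat f(x)-a^*|$. Then

$$\Delta_0(\hat f(x),x)\le g(\hat f(x),x)-g(a^*,x). \tag{7}$$

If $\hat f(x)\notin B_\delta(x)$, this forces $\sup_a|g(a,x)|\ge\epsilon/2$. Since $\Delta_0\le1$, Markov's inequality bounds the contribution of such $x$ by the last term in the theorem. The contribution is zero when $\|g\|_{\infty,\mathcal A}<\epsilon/2$.

Otherwise the segment from $a^*$ to $\hat f(x)$ lies in $B_\delta(x)$. Let $G_0(x)$ and $G_1(x)$ be the suprema of $|g|$ and $|\dot g|$ over $B_\delta(x)$. By (GC), (7), and the mean value theorem,

$$\kappa(x)u^2/2\le\Delta_0(\hat f(x),x)\le\min\{2G_0(x),\ G_1(x)u\}.$$

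Hence $\Delta_0(\hat f(x),x)\le2\min\{G_0(x),G_1(x)^2/\kappa(x)\}$.

Put $w\equiv1-2/p$. For any $t>0$, Hölder's inequality bounds the expectation of the last expression by

$$2e_0(Kt^\beta)^{1-1/p}+2e_1^2\,\big\|\kappa^{-1}I\{\kappa\ge t\}\big\|_{L^{1/w}(P_0)}.$$

The norm on the right is at most $1/t$ if $w=0$. If $w>0$, it is at most

$$\Big(\int_0^{t^{-1/w}}\min\{1,Ky^{-\beta w}\}\,dy\Big)^{w}.$$

It is therefore bounded by $Ct^{\beta w-1}$, $C\{\log(2+1/t)\}^w$, or $C$, according as $\beta w$ is less than, equal to, or greater than one. In the first two cases take $t=(e_1^2/e_0)^{1/(1+\beta/p)}$. In the third, let $t\to0$. $\square$

**Proof of Theorem 4.** *Upper bound.* Fix $P_0\in\mathcal P_\beta$. Replace $\kappa$ by $\min\{\kappa,2\epsilon/k,1\}$ and enlarge $K$ accordingly. The quadratic bound in (GC) then holds on all of $\mathcal A$.

Fix $x$, and put $\alpha\equiv\min\{\beta,1\}/2$ and $d_j\equiv\operatorname{dist}(I_j,\mathcal F_{\rm opt}(x))/h$. We avoid logarithms by discounting the boxes far from the optimal doses:

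$$V_x\equiv\max_j\frac{U_{I_j\times Q(x)}}{h^s(1+d_j)^\alpha}.$$

Because $(nh^q)^{-1/2}\asymp h^s$, Lemma 2(ii) bounds every moment of $U_S/h^s$ on $\mathcal E_h$. At most $CN_0(1+i)^k$ indices have $d_j\le i$. Choosing $p\ge2$ with $\alpha p>k+1$, we obtain

$$\mathbb E[V_x^pI_{\mathcal E_h}]\le C\sum_j(1+d_j)^{-\alpha p}\le C.$$

Let $u\equiv\operatorname{dist}(\hat f_n^{\,\circ}(x),\mathcal F_{\rm opt}(x))/h$. Every $I_j$ that meets the segment from $\hat f_n^{\,\circ}(x)$ to a nearest optimal dose has $d_j\le u$. By (5) and (7),

$$\tfrac12\kappa(x)h^2u^2\le\Delta_0(\hat f_n^{\,\circ}(x),x)\le CV_xh^s\min\{u,u^\alpha\}.$$

Write $t\equiv h^{s-2}$ and $\alpha'\equiv\alpha/(2-\alpha)$. For both $\nu=1$ and $\nu=\alpha$, the display implies $u^{2-\nu}\le CV_xt/\kappa(x)$. Substituting back gives

$$\Delta_0(\hat f_n^{\,\circ}(x),x)\le C(1+V_x^2)\,h^s\min\big\{t/\kappa(x),\ (t/\kappa(x))^{\alpha'}\big\}.$$

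Take expectations on $\mathcal E_h$ and sum over the sets $\{2^{-i}\le\kappa<2^{1-i}\}$, $i\ge0$. Each has probability at most $C2^{-i\beta}$, so

$$\mathbb E[\mathcal R_0(\hat f_n^{\,\circ})]\le Ch^s\sum_{i\ge0}2^{-i\beta}\min\{2^it,(2^it)^{\alpha'}\}+\Pr(\mathcal E_h^c).$$

As $\alpha'<\beta$, the terms with $2^it>1$ sum to $O(t^\beta)$. The others sum to $O(t^\beta)$, $O(t\log(1/t))$, or $O(t)$, according as $\beta$ is less than, equal to, or greater than one. By Lemma 2(i), $\Pr(\mathcal E_h^c)$ decays faster than any power of $n$. This gives the bound $Cr_n$.

*Lower bound.* Let $h\equiv c_1n^{-1/D}$ and $t\equiv h^{s-2}$. Let $a^\circ$ be the center of $\mathcal A$, and write $u\equiv a-a^\circ$. Take $m_0\equiv1/2-c_2F$, where $F$ and an associated curvature scale $\chi$ are as follows.

| Case | Range | $F(a,x)$ | $\chi(x)$ |
|---|---|---|---|
| (a) | $\beta>1$ | $\lvert u\rvert^2$ | $1$ |
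| (b) | $\beta=1$ | $(t+x_1)\lvert u\rvert^2$ | $t+x_1$ |
| (c) | $\beta<1$, $\beta(s-2)\le d$ | $t\lvert u\rvert^2+(\lvert u\rvert^2+\lvert x\rvert^2)^{1+d/(2\beta)}$ | $t+\lvert x\rvert^{d/\beta}$ |
| (d) | $\beta<1$, $\beta(s-2)>d$ | $(t+x_1)\lvert u\rvert^2$ | $t+x_1$ |

The design is uniform in cases (a)–(c). In case (d), it is uniform on $[0,1]^q$ with probability $1-t^\beta$ and uniform on the slab $\{x_1\le t\}$ with probability $t^\beta$. In that case $t^\beta\le h$, so a cube of side $h$ has probability at most $h^q+t^\beta h^{q-1}\le2h^q$. For large $n$, all four designs therefore meet the requirements of $\mathcal P(s,L)$ and of Lemma 1.

In every case, $F$ and $\|F\|_s$ are bounded uniformly in $n$. In case (c), this holds because the second summand is smooth away from $(a^\circ,0)$ and homogeneous of degree $2+d/\beta\ge s$. Choose $c_2$ so that $\|m_0\|_s\le L/2$ and $m_0\ge1/4$. Differentiation gives

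$$-\ddot m_0(a,x)\succeq2c_2\chi(x)\,\mathrm{Id}\ \text{ on }\mathcal A,\qquad \Delta_0(a,x)\le C\chi(x)|u|^2\ \text{ for }|u|\le h. \tag{8}$$

In case (c), the second bound uses $h^{d/\beta}\le t$.

Since $\chi\ge t$, the set $\{a:\Delta_0(a,x)\le2h^s\}$ lies within distance $(2/c_2)^{1/2}h$ of $a^\circ$. We may thus take $N$ constant in Lemma 1, and (3) holds for small $c_1$ and large $n$.

The dose Hessian of $\sum_j\sigma_jg_j$ has norm at most $Cc_0t$. Decrease $c_0$ so that this is at most $c_2t$. Then $-\ddot m_{\sigma,\zeta}\succeq c_2\chi\,\mathrm{Id}$ on $\mathcal A$. Each $m_{\sigma,\zeta}(\cdot,x)$ therefore has a unique maximizer, which is interior because it lies within $Ch$ of $a^\circ$.

In all four cases, $\Pr\{\chi(X)<y\}\le2y^\beta$ for every $y>0$. In case (d), for instance, this probability is zero for $y\le t$ and at most $\min\{y,1\}+t^\beta$ otherwise. Hence (GC) holds with $B_\delta(x)=\mathcal A$ and $\kappa=c_2\chi$, and $P_{\sigma,\zeta}\in\mathcal P_\beta$ whenever $K\ge2c_2^{-\beta}$.

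In the definition of $\omega$, take $a'=a^\circ$ and $|u|=ch^{s-1}/\chi(x)\le h$, with $c$ small. By (8),

$$\omega(x;c_0h^s/8,h)\ge ch^{2s-2}/\chi(x).$$

Finally, $\mathbb E[1/\chi(X)]$ equals $1$ in case (a) and $\log(1+1/t)$ in case (b). In cases (c) and (d), $\Pr\{\chi(X)\le2t\}\ge ct^\beta$, so $\mathbb E[1/\chi(X)]\ge ct^{\beta-1}$. Lemma 1 gives the lower bound $cr_n$ in each case. $\square$
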